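# The bias of pseudo-marginal online smoothing, with and without strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When transition densities are replaced by biased estimates, the pseudo-marginal PaRIS converges to a smoothed expectation under a perturbed model. Gloaguen, Le Corff and Olsson bounded the resulting bias by $\mathcal O(n\varepsilon)$, for path length $n$ and precision $\varepsilon$, assuming that both models are strongly mixing. We remove this assumption for state-space models with observations drawn from the true model. The expected bias is $\mathcal O(n\varepsilon)$ whenever the perturbed hidden chain satisfies a drift and a minorisation condition and the relative entropy per step is $\mathcal O(\varepsilon^2)$. No bounds on the likelihood are needed, and the filter may be unstable. The result covers Euler-discretised dissipative diffusions on $\mathbb R^d$ with additive noise and unbounded functionals. For arbitrary data under strong mixing, we improve the known bound by the square root of the mixing ratio and determine the worst-case bias exactly as this ratio grows.

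## 1. Introduction

Consider measurable spaces $(\mathsf X_n,\mathcal X_n)_{n\in\mathbb N}$, a nonzero finite measure $\chi$ on $\mathcal X_0$, and bounded kernels $\mathbf L_n(x,dx')=\ell_n(x,x')\,\mu_{n+1}(dx')$ from $\mathsf X_n$ to $\mathsf X_{n+1}$. These define the *smoothing distributions*

$$\phi_{0:n}(dx_{0:n})\propto\chi(dx_0)\prod_{m=0}^{n-1}\mathbf L_m(x_m,dx_{m+1}).\tag{1.1}$$

*Additive smoothing* is the computation of $\phi_{0:n}h_n$ for functionals

$$h_n(x_{0:n})=\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}).\tag{1.2}$$

In a state-space model, (1.1) is the posterior of the hidden path, and score functions and EM statistics are expectations of this kind.

The PaRIS of Olsson and Westerborn [16] approximates these expectations online. Gloaguen, Le Corff and Olsson [8] extended it to densities $\ell_n$ that can only be estimated, possibly with a bias governed by a parameter $\varepsilon$. Their estimator converges to the expectation $\phi^\varepsilon_{0:n}h_n$ under a *skew* model with kernels $\mathbf L^\varepsilon_n$. Suppose that the densities of both models lie in $[\sigma_-,\sigma_+]\subset(0,\infty)$ (*strong mixing*) and that the kernels differ by at most $c\varepsilon$ in total variation. Put

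$$\kappa:=\sigma_+/\sigma_-,\qquad \gamma:=c\varepsilon\sigma_+/\sigma_-^2 .\tag{1.3}$$

Then [8, Theorem 4.10] gives

$$|\phi^\varepsilon_{0:n}h_n-\phi_{0:n}h_n|\le 2n\gamma\Big(1+\frac{\kappa}{\kappa-1}+2\kappa\Big)\max_{m<n}\|\tilde h_m\|_\infty .\tag{1.4}$$

Strong mixing is restrictive. It fails even for the Ornstein–Uhlenbeck model used to illustrate (1.4) in [8].

Chagneux et al. [3] later proved an analogue of (1.4) for variational approximations, again under strong mixing and again with local errors amplified by $\kappa^2$. Dau and Chopin [4] obtained non-asymptotic bounds on the Monte Carlo error, which we do not study here. More is known about perturbations of the *filter*, for which [13] is a classical reference. González et al. [9] bound its expected error when the transitions are uniformly contracting. Del Moral and Gerber [5] obtain time-uniform bounds of order $\varepsilon\log(1/\varepsilon)$ on non-compact spaces, including for Euler schemes. They allow unstable signals, but need confining likelihoods and a condition on the data that observations generated by the model satisfy only over finite horizons.

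All these arguments rely on local errors being forgotten. We show that the $\mathcal O(n\varepsilon)$ bound holds without such forgetting, and we find its sharp form under strong mixing.

- For observations from the true model, we replace strong mixing by drift and minorisation conditions on the skew hidden chain alone, and measure the perturbation in relative entropy. The bias is then $\mathcal O(n\varepsilon)$ in expectation and, in the stationary case, almost surely as $n\to\infty$ (Theorem 3.1). For the Durham–Gallant estimator on $\mathbb R^d$, the constant does not depend on the observation mechanism (Corollary 3.3).
- For arbitrary data, we replace the parenthesis in (1.4) by $3+\sqrt\kappa/4$, or by $8+\sqrt\kappa/4$ if only the true model is strongly mixing (Theorem 3.4). A nonlinear form of this bound is asymptotically exact as $\kappa\to\infty$, uniformly in $\varepsilon$ (Theorem 3.5).
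- We show that, without strong mixing, neither the restriction to typical data nor the entropy condition can be dropped.

Section 2 fixes the setting, Section 3 states the results, and Section 4 treats an exactly solvable example. The proofs are in Appendices A–D.

## 2. Preliminaries

We write $\nu f$ for integrals, and $\mathbf Kf$ and $\nu\mathbf K$ for the actions of a kernel. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. For probability measures, $d_{\rm TV}(\nu,\nu'):=\|\nu-\nu'\|/2$, so that $|\nu f-\nu'f|\le d_{\rm TV}(\nu,\nu')\operatorname{osc}(f)$ with $\operatorname{osc}(f):=\sup f-\inf f$. Relative entropy is denoted by $\mathrm{KL}$.

### 2.1. Model and aim

Let $\ell^\varepsilon_n(x,x')$ be the mean of the available estimator of $\ell_n(x,x')$, and let $\mathbf L^\varepsilon_n$ be the kernel with this density. Define $\phi^\varepsilon_{0:n}$ by (1.1) with these kernels. The last marginals of the two path measures are $\phi_n$ and $\phi^\varepsilon_n$.

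If the terms $\tilde h_m$, the adjustment multipliers and the importance weights are bounded at each step, the pseudo-marginal PaRIS estimator converges almost surely to $\phi^\varepsilon_{0:n}h_n$ as the number of particles grows [8, Theorem 4.1]. Our aim is therefore to bound the *asymptotic bias*

$$\mathsf B^\varepsilon_n:=\phi^\varepsilon_{0:n}h_n-\phi_{0:n}h_n .$$

We also study this difference for unbounded functionals.

### 2.2. State-space models

Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces and $\chi$ a probability measure. Under the true law $\mathbb P$, $X_0\sim\chi$ and, successively,

$$X_{m+1}\sim\mathbf Q_m(X_m,\cdot),\qquad Y_{m+1}\sim\mathbf G_m(X_m,X_{m+1},\cdot),$$

for Markov kernels $\mathbf Q_m$ and $\mathbf G_m$. The skew law $\mathbb P^\varepsilon$ is defined in the same way from $\chi$, $\mathbf Q^\varepsilon_m$ and $\mathbf G^\varepsilon_m$. We allow $\tilde h_m$ to depend also on $y_{m+1}$, and we regard $h_n$ as a random variable.

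If the kernels have densities, then $\ell_m(x,x')=q_m(x,x')g_m(x,x',y_{m+1})$, and similarly for $\ell_m^\varepsilon$. In this case

$$\phi_{0:n}h_n=\mathbb E[h_n\mid Y_{1:n}],\qquad \phi^\varepsilon_{0:n}h_n=\mathbb E^\varepsilon[h_n\mid Y_{1:n}].$$

We take these formulas as definitions in general. This includes the exact observation of some coordinates of the state.

Let $D^\varepsilon_n$ be the relative entropy of the law of $(X_{0:n},Y_{1:n})$ under $\mathbb P$ with respect to its law under $\mathbb P^\varepsilon$. By the chain rule,

$$D^\varepsilon_n=\sum_{m=0}^{n-1}\mathbb E\Big[\mathrm{KL}\big(\mathbf Q_m(X_m,\cdot)\,\|\,\mathbf Q^\varepsilon_m(X_m,\cdot)\big)+\mathrm{KL}\big(\mathbf G_m(X_{m:m+1},\cdot)\,\|\,\mathbf G^\varepsilon_m(X_{m:m+1},\cdot)\big)\Big].\tag{2.1}$$

When $D_n^\varepsilon$ is finite, $\mathsf B^\varepsilon_n$ is well defined $\mathbb P$-a.s.

## 3. Theoretical results

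### 3.1. Bounds on asymptotic bias without strong mixing

We work in the setting of Section 2.2. The first assumption is the usual criterion for geometric ergodicity, imposed on the skew hidden chain.

**(H1)** There are a measurable $V:\mathsf X\to[1,\infty)$ with $\chi V<\infty$, constants $a,\alpha\in(0,1)$, $b>0$ and $R>2b/a$, and probability measures $\nu^\varepsilon_m$ such that for all $m$ and $\varepsilon$,
$$\mathbf Q^\varepsilon_mV\le(1-a)V+b,\qquad \mathbf Q^\varepsilon_m(x,\cdot)\ge\alpha\nu^\varepsilon_m\quad\text{whenever }V(x)\le R.$$

The second assumption limits the growth of the functional. Under (H1) it holds for all uniformly bounded terms.

**(H2)** There is $A<\infty$ such that for all $m$, $\varepsilon$ and $x$,
$$\iint e^{|\tilde h_m(x,x',y)|}V(x')\,\mathbf Q^\varepsilon_m(x,dx')\,\mathbf G^\varepsilon_m(x,x',dy)\le AV(x).$$

Since $\mathsf B^\varepsilon_n$ is linear in $h_n$, it is enough in applications to check (H2) for a fixed multiple of the functional.

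**Theorem 3.1.** *Assume (H1–2). There is a constant $C$, depending only on $(a,b,\alpha,R,A,\chi V)$, with the following properties.*

*(i) For all $n$ and $\varepsilon$ such that $D_n^\varepsilon<\infty$,*
$$\mathbb E|\mathsf B^\varepsilon_n|\le C\Big(\sqrt{nD^\varepsilon_n}+D^\varepsilon_n\Big).$$
*In particular, if $D^\varepsilon_n\le n(c\varepsilon)^2$ and $c\varepsilon\le1$, then $\mathbb E|\mathsf B^\varepsilon_n|\le2Cc\,n\varepsilon$.*

*(ii) Suppose also that the kernels and the terms $\tilde h_m$ do not depend on $m$, that $(X_m,X_{m+1},Y_{m+1})_{m\in\mathbb N}$ is stationary and ergodic under $\mathbb P$, and that $\mathbb Eh_1^2$ and $D_1^\varepsilon$ are finite. Then, $\mathbb P$-a.s.,*
$$\limsup_{n\to\infty}\frac1n|\mathsf B^\varepsilon_n|\le C\Big(\sqrt{D^\varepsilon_1}+D^\varepsilon_1\Big).$$

The proof does not bound the terms of (1.2) separately. This would be impossible, since in Section 4 every term has a bias of order one. We use instead the following inequality, in which concentration is required only *before* conditioning.

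**Proposition 3.2.** *Let $\mathbb P$ and $\mathbb P'$ be probability measures on the same space, with $D:=\mathrm{KL}(\mathbb P\|\mathbb P')<\infty$. Let $h$ be a $\mathbb P'$-integrable random variable such that, for some $v>0$ and $\lambda_0\in(0,\infty]$,*
$$\log\mathbb E'e^{\lambda(h-\mathbb E'h)}\le v\lambda^2/2\qquad\text{for all real }\lambda\text{ with }|\lambda|\le\lambda_0 .$$
*Then for every sub-$\sigma$-field $\mathcal G$,*
$$\mathbb E\big|\mathbb E'[h\mid\mathcal G]-\mathbb E[h\mid\mathcal G]\big|\le2\sqrt{2vD}+2D/\lambda_0 .$$

For trivial $\mathcal G$ this is, up to a factor 2, the transportation–entropy inequality of Bobkov and Götze [2]. Entropy bounds of that kind were applied to unconditioned path functionals in [6]. The point here is that arbitrary conditioning costs only the factor 2. Section 4 shows that this factor is necessary.

**Example 1 (Durham–Gallant estimator).** Let $\mathbf Q_m$ be the transition kernel, over a time $T>0$, of the diffusion $dX_t=\mathsf b(X_t)\,dt+dW_t$ in $\mathbb R^d$. Assume that $\mathsf b$ is $C^3$ with bounded derivatives of orders one to three, and that
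$$\langle x,\mathsf b(x)\rangle\le-a_0|x|^2+a_1$$
for some $a_0,a_1>0$. Assume also that $\int e^{s|x|^2}\chi(dx)<\infty$ for some $s>0$.

For $T/\varepsilon$ a positive integer, the mean of the estimator of [7] is the transition density of $T/\varepsilon$ Euler steps of size $\varepsilon$. This defines $\mathbf Q^\varepsilon_m$. The kernels $\mathbf G^\varepsilon_m=\mathbf G_m$ are arbitrary, so both observation schemes of [8, Example 2] are covered when the noise is as above. We do not treat state-dependent diffusion matrices.

**Corollary 3.3.** *In Example 1 there are $\varepsilon_0>0$ and $C<\infty$, depending only on $\mathsf b$, $T$ and $\chi$, such that*
$$\mathbb E|\mathsf B^\varepsilon_n|\le Cn\varepsilon$$
*for all $n$, all $\varepsilon\le\varepsilon_0$, all observation kernels, and all functionals with $|\tilde h_m(x,x',y)|\le1+|x|^2+|x'|^2$.*

**Example 2 (ABC smoothing).** Let $\mathbf Q^\varepsilon_m=\mathbf Q_m$ satisfy (H1), and let $g^\varepsilon_m(x,x',y)=\mathbb Eg_m(x,x',y+\varepsilon Z)$ with $Z$ standard normal in $\mathbb R^{d_y}$. Suppose that $y\mapsto\log g_m(x,x',y)+L|y|^2/2$ is finite and convex for some fixed $L$. Two applications of Jensen's inequality give $\log g^\varepsilon_m\ge\log g_m-Ld_y\varepsilon^2/2$. Hence $D^\varepsilon_n\le nLd_y\varepsilon^2/2$, and Theorem 3.1 gives an $\mathcal O(n\varepsilon)$ bound for every functional satisfying (H2).

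**Example 3 (Ornstein–Uhlenbeck process).** In [8, Section 5], the process $dX_t=(\theta-X_t)\,dt+dW_t$ starts from $N(0,1)$ and is sampled at intervals of length $T$. The observations have law $N((1-\varepsilon)\varphi(X_m),1)$, where $|\varphi(x)|\le|x|$ and the true model has $\varepsilon=0$. The functional $h_n=\sum_{m=0}^nX_m$ is Gaussian with variance at most $(n+1)\coth(T/2)$, and $D^\varepsilon_n\le n(1+\theta^2)\varepsilon^2/2$. Proposition 3.2 gives
$$\mathbb E|\mathsf B^\varepsilon_n|\le2(n+1)\,\varepsilon\sqrt{(1+\theta^2)\coth(T/2)},$$
in agreement with the linear growth observed numerically there.

### 3.2. Sharp bounds under strong mixing

We return to the general model (1.1), in which any data are fixed. As in [8], the reference measures $\mu_m$ are now probability measures.

**(H3)** There are $0<\sigma_-<\sigma_+<\infty$ such that $\sigma_-\le\ell_m\le\sigma_+$ for all $m$.

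**(H4)** There is $c>0$ such that $\|\mathbf L^\varepsilon_m(x,\cdot)-\mathbf L_m(x,\cdot)\|\le c\varepsilon$ for all $m$, $\varepsilon$ and $x$.

The bound (1.4) assumes in addition that

$$\sigma_-\le\ell^\varepsilon_m\le\sigma_+\quad\text{for all }m.\tag{3.1}$$

Recall $\kappa$ and $\gamma$ from (1.3), and define
$$\Psi(\eta):=\frac{\eta}{\sqrt{16+\eta^2}} .$$

**Theorem 3.4.** *Assume (H3–4). For all $n$, $\varepsilon$ and bounded terms $\tilde h_m$,*
$$|\mathsf B^\varepsilon_n|\le\big(\Psi(\gamma\sqrt\kappa)+8\gamma\big)\sum_{m=0}^{n-1}\operatorname{osc}(\tilde h_m).$$
*If (3.1) holds, then $8$ can be replaced by $3$.*

Since $\Psi(\eta)\le\eta/4$ for $\eta\ge0$, this improves (1.4) under its own hypotheses for every $\kappa$, by a factor of about $8\sqrt\kappa$ when $\kappa$ is large. Taking a single nonzero term gives the same time-uniform bound for $d_{\rm TV}(\phi^\varepsilon_n,\phi_n)$.

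Let $W(\kappa,\gamma)$ be the supremum of $|\mathsf B^\varepsilon_n|/\sum_{m<n}\operatorname{osc}(\tilde h_m)$ over all $n$, all functionals with bounded terms that are not all constant, and all pairs of models satisfying (H3–4) and (3.1) with the given values of $\kappa$ and $\gamma$.

**Theorem 3.5.** *We have*
$$\lim_{\kappa\to\infty}\ \sup_{\gamma>0}\left|\frac{W(\kappa,\gamma)}{\Psi(\gamma\sqrt\kappa)}-1\right|=0 .$$
*The lower bound is approached, as $n\to\infty$, by time-homogeneous models on three states.*

## 4. An explicit example

The following model is a variant of Kaijser's counterexample to filter stability [11]. Let $X_0$ be uniform on $\{-1,1\}$ and let $X_1,X_2,\dots$ be independent signs, independent of $X_0$. Their common law is proportional to $e^{\varepsilon x}$ under $\mathbb P$ and to $e^{-\varepsilon^2x}$ under $\mathbb P^\varepsilon$, where $0<\varepsilon\le1$. Put $Y_{m+1}=X_mX_{m+1}$ and $h_n=S_n:=X_1+\dots+X_n$. Then (H1), (H2) and (H4) hold, and $D^\varepsilon_n=n(\varepsilon^2/2+\mathcal O(\varepsilon^3))$.

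The observations determine the path up to a global sign. Bayes' formula therefore gives, for $k\le n$,

$$\mathbb E^\varepsilon[X_k\mid Y_{1:n}]-\mathbb E[X_k\mid Y_{1:n}]=-X_k\big\{\tanh(\varepsilon S_n)+\tanh(\varepsilon^2S_n)\big\}.\tag{4.1}$$

Since $S_n/n\to\tanh\varepsilon$, $\mathbb P$-a.s., three conclusions follow.

- *The rate and the constant are optimal.* We have $|\mathsf B^\varepsilon_n|/n\to2\tanh\varepsilon$ almost surely and in mean. By Hoeffding's lemma, Proposition 3.2 applies with $v=n$ and $\lambda_0=\infty$, and it gives the matching bound $2n\varepsilon(1+\mathcal O(\varepsilon))$.
- *There is no marginal version of Theorem 3.1.* The modulus of (4.1) tends to 2 for every $\varepsilon>0$, uniformly in $k\le n$. The small total bias is due to cancellation between the terms.
- *There is no version for all data.* On the record $y_1=\dots=y_n=1$ we have $|S_n|=n$, so $|\mathsf B^\varepsilon_n|/n\to2$.

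Finally, (H4) cannot replace the entropy condition. Keep $X_0$ and $h_n$, but let $X_1,X_2,\dots$ take the values $1,-1,2$ with probabilities $\frac23(1-\varepsilon),\frac13(1-\varepsilon),\varepsilon$ under $\mathbb P$. Under $\mathbb P^\varepsilon$, move the mass $\varepsilon$ from $2$ to $-2$. Observe $Y_{m+1}=X_{m+1}\operatorname{sign}(X_m)$. Again (H1), (H2) and (H4) hold, and the path is known up to sign. Once the value 2 has occurred, the true posterior is concentrated on $X_{0:n}$ and the skew posterior on $-X_{0:n}$. Hence $\lim_n|\mathsf B^\varepsilon_n|/n\ge2/3$, $\mathbb P$-a.s., for every $\varepsilon\in(0,1)$.

## Appendix A. Proofs of Proposition 3.2 and Theorem 3.1

*Proof of Proposition 3.2.* We may assume $D>0$. Fix finite $\mathcal G$-measurable versions of all conditional expectations, and put $g:=\mathbb E'[h\mid\mathcal G]$. We use the Donsker–Varadhan inequality

$$\mathbb EZ\le D+\log\mathbb E'e^Z.\tag{A.1}$$

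Both $h$ and, by Jensen's inequality, $g$ have exponential moments under $\mathbb P'$. Applying (A.1) to small multiples of $|h|$ and $|g|$ shows that they are $\mathbb P$-integrable.

On an extension of the space, let $h^*$ be a conditionally independent copy of $h$ given $\mathcal G$ under $\mathbb P'$. Let $u$ be $\mathcal G$-measurable with values $\pm1$, and let $0<\lambda\le\lambda_0$ be finite. Then

$$\mathbb E'e^{\lambda u(h-g)/2}\le\mathbb E'e^{\lambda u(h-h^*)/2}=\mathbb E'e^{\lambda(h-h^*)/2}\le\big(\mathbb E'e^{\lambda h}\,\mathbb E'e^{-\lambda h}\big)^{1/2}\le e^{v\lambda^2/2}.\tag{A.2}$$

The first step is conditional Jensen, the second uses the conditional symmetry of $h-h^*$, and the third is the Cauchy–Schwarz inequality.

Now let $u=1$ where $\mathbb E[h\mid\mathcal G]\ge g$, and $u=-1$ elsewhere. By (A.1) and (A.2),
$$\mathbb E\big|\mathbb E[h\mid\mathcal G]-g\big|=\mathbb E[u(h-g)]\le2D/\lambda+v\lambda .$$
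The choice $\lambda=\min(\lambda_0,\sqrt{2D/v})$ finishes the proof. ∎

The next lemma supplies the concentration. For homogeneous chains, such estimates follow from spectral perturbation theory; see [12]. We give a direct proof that is uniform in $m$ and $\varepsilon$.

**Lemma A.1.** *Assume (H1–2). There are $C_1,\lambda_0>0$, depending only on $(a,b,\alpha,R,A,\chi V)$, such that for all $n$, $\varepsilon$ and $|\lambda|\le\lambda_0$,*
$$\log\mathbb E^\varepsilon e^{\lambda(h_n-\mathbb E^\varepsilon h_n)}\le C_1n\lambda^2 .$$

*Proof.* By the theorem of Hairer and Mattingly [10, Theorems 1.3 and 3.1], (H1) provides $\beta>0$ and $\varrho\in(0,1)$, depending only on $(a,b,\alpha,R)$, such that
$$[\mathbf Q^\varepsilon_mf]\le\varrho[f],\qquad\text{where }[f]:=\sup_{x,x'}\frac{|f(x)-f(x')|}{2+\beta V(x)+\beta V(x')} .$$
Let $\pi_m$ be the law of $X_m$ under $\mathbb P^\varepsilon$. The drift condition gives $\pi_mV\le\bar V:=\chi V+b/a$. With $\|f\|_V:=\sup|f|/V$ and $C_0:=\max(1/\beta,\,2+\beta+\beta\bar V)$, we have
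$$[f]\le C_0\|f\|_V,\qquad\|f-\pi_mf\|_V\le C_0[f].$$

Let $H_m$ be $\tilde h_m(X_m,X_{m+1},Y_{m+1})$ minus its $\mathbb P^\varepsilon$-mean. By (H2) and Jensen's inequality, this mean has modulus at most $\log(A\bar V)$. Hence, with $A':=A^2\bar V$,

$$\mathbb E^\varepsilon\big[e^{|H_m|}V(X_{m+1})\mid X_m=x\big]\le A'V(x).\tag{A.3}$$

For $|\lambda|\le1$ and real $t$, the exponential series gives

$$|e^{\lambda t}-1|\le|\lambda|e^{|t|},\qquad|e^{\lambda t}-1-\lambda t|\le\lambda^2e^{|t|}.\tag{A.4}$$

Put $\mathbf K_mf(x):=\mathbb E^\varepsilon[e^{\lambda H_m}f(X_{m+1})\mid X_m=x]$. Starting from $f_n:=1$, define backwards
$$z_m:=\pi_m\mathbf K_mf_{m+1},\qquad f_m:=\mathbf K_mf_{m+1}/z_m .$$
Then $\pi_mf_m=1$, and the expectation in the lemma equals $z_0\cdots z_{n-1}$.

Set $B:=4C_0A'/(1-\varrho)$ and $C_1:=A'\bar V(1+C_0B)$. Choose $\lambda_0\in(0,1]$ with $C_0B\lambda_0\le1$ and $C_1\lambda_0^2\le(1-\varrho)/2$. We show by backward induction that $[f_m]\le B|\lambda|$ when $|\lambda|\le\lambda_0$. This is clear for $m=n$. If it holds for $m+1$, then $\|f_{m+1}-1\|_V\le C_0B|\lambda|\le1$. Moreover,
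$$z_m-1=\mathbb E^\varepsilon\big[e^{\lambda H_m}-1-\lambda H_m\big]+\mathbb E^\varepsilon\big[(e^{\lambda H_m}-1)(f_{m+1}(X_{m+1})-1)\big],$$
so (A.3) and (A.4) give $|z_m-1|\le C_1\lambda^2$. They also give $\|(\mathbf K_m-\mathbf Q^\varepsilon_m)f_{m+1}\|_V\le2A'|\lambda|$. Therefore
$$[f_m]\le\frac{\varrho B|\lambda|+2C_0A'|\lambda|}{z_m}=\frac{1+\varrho}{2z_m}B|\lambda|\le B|\lambda| .$$
This closes the induction and shows that $\log z_m\le C_1\lambda^2$ for every $m<n$. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 to the two laws of $(X_{0:n},Y_{1:n})$, with $\mathcal G=\sigma(Y_{1:n})$ and $v=2C_1n$. This gives (i) with $C=\max(4\sqrt{C_1},2/\lambda_0)$.

For (ii), put $D:=D^\varepsilon_1$, and let $\Lambda_n$ be the density of the true law of $(X_{0:n},Y_{1:n})$ with respect to the skew law. Under $\mathbb P$, $\log\Lambda_n$ is a sum of stationary ergodic terms with mean $D$. Hence $n^{-1}\log\Lambda_n\to D$ a.s.

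Fix $s>0$ and $\lambda\in(0,\lambda_0]$, and let $t:=2(D+2s+C_1\lambda^2)/\lambda$. A change of measure, Markov's inequality and (A.2) with $u\equiv\pm1$ give
$$\mathbb P\big(|h_n-\phi^\varepsilon_{0:n}h_n|>nt,\ \log\Lambda_n\le n(D+s)\big)\le2e^{n(D+s+C_1\lambda^2-\lambda t/2)}=2e^{-ns}.$$
Apply the Borel–Cantelli lemma, let $s\downarrow0$, and optimise over $\lambda$ as before. This gives
$$\limsup_n n^{-1}|h_n-\phi^\varepsilon_{0:n}h_n|\le C(\sqrt D+D),\quad\mathbb P\text{-a.s.}$$

It remains to show that $n^{-1}(h_n-\phi_{0:n}h_n)\to0$ a.s. By the ergodic theorem, $h_n/n\to\mathbb Eh_1$ a.s., and $\sup_n|h_n|/n$ is integrable by the $L^2$ maximal ergodic inequality. Recall that if $Z_n\to Z$ a.s., $\mathbb E\sup_n|Z_n|<\infty$ and $\mathcal G_n\uparrow\mathcal G_\infty$, then $\mathbb E[Z_n\mid\mathcal G_n]\to\mathbb E[Z\mid\mathcal G_\infty]$ a.s. [1, Theorem 2]. Thus $n^{-1}\phi_{0:n}h_n\to\mathbb Eh_1$ a.s. as well. ∎

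## Appendix B. Proof of Corollary 3.3

In this appendix $C$ denotes constants depending only on $\mathsf b$, $T$ and $\chi$, and matrices carry the operator norm. Let $(X_t)$ be the diffusion started at $x$. With $\underline s:=\varepsilon\lfloor s/\varepsilon\rfloor$, its Euler scheme is
$$\bar X_t=x+\int_0^t\mathsf b(\bar X_{\underline s})\,ds+W_t .$$
We write $\mathbf Q(x,\cdot)$ and $\mathbf Q^\varepsilon(x,\cdot)$ for the laws of $X_T$ and $\bar X_T$.

Second-order entropy bounds for the Euler scheme appear in [14, 15], for regular initial laws and with the arguments of $\mathrm{KL}$ in the opposite order. We prove the version needed here by a change of variables related to one-shot coupling [17].

**Lemma B.1.** *For all $x$ and $\varepsilon$,*
$$\mathrm{KL}(\mathbf Q(x,\cdot)\,\|\,\mathbf Q^\varepsilon(x,\cdot))\le C\varepsilon^2(1+|x|^2),\qquad\mathbf Q^\varepsilon(x,dx')\ge C^{-1}e^{-C(|x|^2+|x'|^2)}\,dx' .$$

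*Proof. Step 1: conditioning.* Let $L:=\sup\|\nabla\mathsf b\|$ and choose $T_0\in(0,T]$ with $e^{LT_0}\le6/5$. Put
$$\zeta:=W_T-W_{T-T_0},\qquad\varphi(t):=(t-T+T_0)_+/T_0,\qquad B_t:=W_t-\varphi(t)\zeta .$$
The Gaussian process $B$ is uncorrelated with $\zeta\sim N(0,T_0I)$, and hence independent of it.

Fix $B$, and drive both equations by the path $B_t+\varphi(t)z$, for $z\in\mathbb R^d$. Call the terminal values $F(z)$ and $\bar F(z)$, so that $X_T=F(\zeta)$ and $\bar X_T=\bar F(\zeta)$. The Jacobians of the two solutions with respect to $z$ satisfy
$$J_t=\varphi(t)I+\int_0^t\nabla\mathsf b(X_s)J_s\,ds,\qquad\bar J_t=\varphi(t)I+\int_0^t\nabla\mathsf b(\bar X_{\underline s})\bar J_{\underline s}\,ds .$$
Both vanish up to time $T-T_0$. By Gronwall's lemma, their norms are at most $e^{L(t-T+T_0)}$ afterwards. Hence $\|\nabla F-I\|\le1/5$ and $\|\nabla\bar F-I\|\le1/5$. It follows that $F$ and $\bar F$ are $C^1$ diffeomorphisms of $\mathbb R^d$ with $5/4$-Lipschitz inverses. Since $\nabla\mathsf b$ is Lipschitz, Gronwall's lemma also shows that $\nabla\bar F$ is $C$-Lipschitz.

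*Step 2: reduction to strong errors.* Let $S:=\bar F^{-1}\circ F$ and
$$M(z):=\nabla S(z)-I=\nabla\bar F(S(z))^{-1}\big\{\nabla F(z)-\nabla\bar F(S(z))\big\}.$$
By Step 1, $\|M\|\le1/2$ and

$$|S(z)-z|+\|M(z)\|\le C\big(|F(z)-\bar F(z)|+\|\nabla F(z)-\nabla\bar F(z)\|\big).\tag{B.1}$$

Given $B$, the relative entropy of $F(\zeta)$ with respect to $\bar F(\zeta)$ equals that of $S(\zeta)$ with respect to $\zeta$. By a change of variables and Gaussian integration by parts, this is
$$\mathbb E_\zeta\Big[\frac{|S(\zeta)|^2-|\zeta|^2}{2T_0}-\log\det(I+M(\zeta))\Big]=\mathbb E_\zeta\Big[\frac{|S(\zeta)-\zeta|^2}{2T_0}+\operatorname{tr}M(\zeta)-\log\det(I+M(\zeta))\Big].$$
For $\|M\|\le1/2$, the logarithmic series gives $|\operatorname{tr}M-\log\det(I+M)|\le d\|M\|^2$. Averaging over $B$, and using the joint convexity of $\mathrm{KL}$ and (B.1), we obtain

$$\mathrm{KL}(\mathbf Q(x,\cdot)\,\|\,\mathbf Q^\varepsilon(x,\cdot))\le C\,\mathbb E\big[|X_T-\bar X_T|^2+\|J_T-\bar J_T\|^2\big],\tag{B.2}$$

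where $J$ and $\bar J$ are now evaluated at $z=\zeta$. By its defining equation, $J$ is adapted to the filtration of $W$, bounded by $6/5$, and $C$-Lipschitz in time.

*Step 3: strong errors.* Let $f$ be a real $C^2$ function with bounded first and second derivatives, and let $U$ be a bounded adapted process. Then, for $t\le T$,

$$\Big\|\int_0^t\{f(X_s)-f(X_{\underline s})\}U_{\underline s}\,ds\Big\|_{L^2}\le C'\varepsilon(1+|x|),\tag{B.3}$$

where $C'$ depends also on the bounds for $f$ and $U$. To see this, expand the difference by Itô's formula. The drift part satisfies the bound because $\sup_{s\le T}\|X_s\|_{L^2}\le C(1+|x|)$. By the stochastic Fubini theorem, the martingale part equals
$$\int_0^t\big(\min(\underline u+\varepsilon,t)-u\big)\,U_{\underline u}\,\nabla f(X_u)\cdot dW_u ,$$
whose $L^2$ norm is $\mathcal O(\varepsilon)$ by Itô's isometry.

Now write
$$X_t-\bar X_t=\int_0^t\{\mathsf b(X_s)-\mathsf b(X_{\underline s})\}\,ds+\int_0^t\{\mathsf b(X_{\underline s})-\mathsf b(\bar X_{\underline s})\}\,ds .$$
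By (B.3) and Gronwall's lemma, $\sup_{t\le T}\|X_t-\bar X_t\|_{L^2}\le C\varepsilon(1+|x|)$. Similarly, $J_t-\bar J_t$ is the integral over $[0,t]$ of
$$\nabla\mathsf b(X_s)(J_s-J_{\underline s})+\{\nabla\mathsf b(X_s)-\nabla\mathsf b(X_{\underline s})\}J_{\underline s}+\{\nabla\mathsf b(X_{\underline s})-\nabla\mathsf b(\bar X_{\underline s})\}J_{\underline s}+\nabla\mathsf b(\bar X_{\underline s})(J_{\underline s}-\bar J_{\underline s}).$$
The integrals of the first three terms have $L^2$ norm at most $C\varepsilon(1+|x|)$. This follows, respectively, from the Lipschitz continuity of $J$, from (B.3) applied entrywise, and from the bound on $X-\bar X$. Gronwall's lemma and (B.2) give the entropy bound.

*Step 4: lower bound.* Let $p$ be the density of $\zeta$. Given $B$, the density of $\bar X_T$ at $x'$ is at least $(5/6)^dp(\bar F^{-1}(x'))$, and $|\bar F^{-1}(x')|\le\frac54(|x'|+|\bar F(0)|)$. Since $|\bar F(0)|\le|\bar X_T|+\frac65|\zeta|$, we have $\mathbb E|\bar F(0)|^2\le C(1+|x|^2)$. Averaging over $B$ and applying Jensen's inequality gives the second claim. ∎

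*Proof of Corollary 3.3.* Choose $\varepsilon_0\le1/a_0$ so small that $|x+\varepsilon\mathsf b(x)|^2\le(1-a_0\varepsilon)|x|^2+C\varepsilon$ for $\varepsilon\le\varepsilon_0$. For $0<s\le a_0/4$, one Euler step satisfies
$$\mathbb Ee^{s|\bar X_\varepsilon|^2}=(1-2s\varepsilon)^{-d/2}\exp\Big(\frac{s|x+\varepsilon\mathsf b(x)|^2}{1-2s\varepsilon}\Big)\le\exp\big(s(1-a_0\varepsilon/2)|x|^2+C\varepsilon\big).$$
Iterating, we get, with $\varsigma:=e^{-a_0T/2}<1$,

$$\mathbb Ee^{s|\bar X_T|^2}\le Ce^{s\varsigma|x|^2}.\tag{B.4}$$

Let $V(x):=e^{\theta|x|^2}$, where $0<\theta\le a_0/8$ is such that $\chi V<\infty$. Then $\mathbf Q^\varepsilon V\le CV^\varsigma\le V/2+b$ for some $b$. Lemma B.1 gives a minorisation on every ball, uniformly in $\varepsilon$. Thus (H1) holds.

Put $u:=\theta(1-\varsigma)/2$. Since $u+(u+\theta)\varsigma\le\theta$, (B.4) with $s=u+\theta$ shows that the terms $u\tilde h_m$ satisfy (H2).

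Finally, for the diffusion started from $\chi$, Itô's formula gives $\frac{d}{dt}\mathbb E|X_t|^2\le-2a_0\mathbb E|X_t|^2+2a_1+d$. Its second moments are therefore bounded in time. By (2.1) and Lemma B.1, $D^\varepsilon_n\le Cn\varepsilon^2$, and Theorem 3.1(i) applies. ∎

## Appendix C. Proof of Theorem 3.4

For a positive function $f$, put $\operatorname{rat}(f):=\sup f/\inf f$. Then $\log\operatorname{rat}(f/g)$ is Hilbert's projective distance between $f$ and $g$, a standard tool for filter robustness [13]. The usual argument multiplies the largest local error by the longest forgetting time. The next lemma treats the error and the contraction together, which is the source of the gain.

**Lemma C.1.** *Let $s>0$ satisfy $\tau:=\Psi(s\sqrt\kappa)+s<1$, and put $r:=(1+\tau)/(1-\tau)$. Let $\lambda$ be a probability measure, and let $\psi>0$ be measurable with $\lambda\psi=1$ and $\operatorname{rat}(\psi)\le r$. Then for all measurable $k_1,k_2$ with values in $[1,\kappa]$,*
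$$\frac{\lambda(\psi k_1)+s}{\lambda k_1}\le r\,\frac{\lambda(\psi k_2)-s}{\lambda k_2}.$$

*Proof.* Let $\tau_0:=\tau-s$ and $\Gamma:=r(1-s)-(1+s)=(r+1)\tau_0>0$. We have $\kappa s^2/16=\tau_0^2/(1-\tau_0^2)$, $r/(r^2-1)=(1-\tau^2)/(4\tau)$ and $\tau(1-s)\ge\tau_0$. Hence

$$\frac{\kappa rs^2}{4(r-1)(1-s)}=(r+1)\,\frac{\tau_0^2}{\tau(1-s)}\,\frac{1-\tau^2}{1-\tau_0^2}\le\Gamma.\tag{C.1}$$

Put $a:=\inf\psi$ and $b:=ra$, so that $a\le1\le b$. Write $\psi=bu+a(1-u)$ with $0\le u\le1$, and let $p:=\lambda u=(1-a)/(b-a)$. For $i=1,2$, set
$$x_i:=\lambda(u(k_i-1))\in[0,\kappa p],\qquad y_i:=\lambda((1-u)(k_i-1))\in[0,\kappa(1-p)].$$
The claim is that $U_1\le rU_2$ for the weighted averages
$$U_1:=\frac{1+s+bx_1+ay_1}{1+x_1+y_1},\qquad U_2:=\frac{1-s+bx_2+ay_2}{1+x_2+y_2}.$$

*Case 1: $a\le1-s$ and $b\ge1+s$.* Then $U_1\le b=ra\le rU_2$.

*Case 2: $a=1-t$ with $0\le t<s$.* Then $U_2\ge1-s$, so it suffices to show $U_1\le r(1-s)$. This inequality reads
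$$x_1r(s-t)+y_1\{a-r(1-s)\}\le\Gamma .$$
The second term is nonpositive. Since $p=t/\{(r-1)(1-t)\}$ and $t(s-t)\le s^2/4$, the first term is at most the left side of (C.1).

*Case 3: $b=1+t$ with $0\le t<s$.* Then $U_1\le1+s$, so it suffices to show $1+s\le rU_2$. This inequality reads
$$x_2(1+s-rb)+y_2(s-t)\le\Gamma .$$
The first term is nonpositive. Since $1-p=rt/\{(r-1)(1+t)\}$, the second term is at most the left side of (C.1). ∎

For a nonzero finite measure $\Lambda$, write $\bar\Lambda:=\Lambda/\Lambda1$.

**Lemma C.2.** *For nonzero finite measures $\Lambda$ and $\Lambda'$:*

*(i) $d_{\rm TV}(\bar\Lambda,\bar\Lambda')\le\|\Lambda-\Lambda'\|/\Lambda1$.*

*(ii) If $\Lambda'=f\Lambda$ with $\operatorname{rat}(f)\le r^2$ and $r>1$, then $d_{\rm TV}(\bar\Lambda,\bar\Lambda')\le(r-1)/(r+1)$.*

*Proof.* For (i), apply the identity $\bar\Lambda g-\bar\Lambda'g=(\Lambda-\Lambda')(g-\bar\Lambda'g)/\Lambda1$ to indicator functions $g$. For (ii), normalise $f$ so that $\bar\Lambda f=1$, and put $a:=\inf f$. Bounding $t\mapsto(t-1)_+$ by its chord on $[a,r^2a]$ gives
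$$\bar\Lambda(f-1)_+\le\frac{(1-a)(r^2a-1)}{(r^2-1)a}=\frac{r^2+1-r^2a-1/a}{r^2-1}\le\frac{r-1}{r+1}.\qquad∎$$

*Proof of Theorem 3.4.* Dividing all kernels by $\sigma_-$ leaves the path measures unchanged. We may therefore assume that $1\le\ell_m\le\kappa$ and that $\Delta_m:=\mathbf L^\varepsilon_m-\mathbf L_m$ satisfies $\|\Delta_m(x,\cdot)\|\le\delta:=\gamma/\kappa$. We may also assume that $\gamma>0$ and that the factor multiplying the sum of oscillations is less than one, since the claim is trivial otherwise.

If (3.1) holds, put $s:=\gamma$. Otherwise $\gamma<1/8$, and we put $s:=\gamma(1+4\gamma)\le3\gamma/2$. In the latter case $(1+4\gamma)(2+4\gamma)\le4$, which is equivalent to

$$\gamma(1+s)\le s(1-s).\tag{C.2}$$

By concavity of $\Psi$ on $[0,\infty)$, we also have $\Psi(s\sqrt\kappa)\le\Psi(\gamma\sqrt\kappa)+4\gamma$ in that case. In both cases, then, $\Psi(s\sqrt\kappa)+2s+\gamma$ is at most the factor in the theorem. In particular, Lemma C.1 applies. With $\tau$ and $r$ as in that lemma, it suffices to show that for each $k<n$ the laws of $(x_k,x_{k+1})$ under $\phi_{0:n}$ and $\phi^\varepsilon_{0:n}$ are within $\tau+s+\gamma$ in $d_{\rm TV}$.

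*Backward functions.* Let $\beta_m:=\mathbf L_m\cdots\mathbf L_{n-1}1$ and $\beta^\varepsilon_m:=\mathbf L^\varepsilon_m\cdots\mathbf L^\varepsilon_{n-1}1$, with $\beta_n=\beta^\varepsilon_n=1$. We claim that for $1\le m\le n$,

$$\beta^\varepsilon_m>0,\qquad\operatorname{rat}(\beta^\varepsilon_m/\beta_m)\le r,\qquad\delta\operatorname{rat}(\beta^\varepsilon_m)\le s.\tag{C.3}$$

This is clear for $m=n$. Suppose it holds for $m+1$. Let $\lambda$ and $\psi\lambda$ be the normalisations of the measures $\beta_{m+1}\,d\mu_{m+1}$ and $\beta^\varepsilon_{m+1}\,d\mu_{m+1}$. Then
$$\frac{\beta_m(x)}{\mu_{m+1}\beta_{m+1}}=\lambda(\ell_m(x,\cdot)),\qquad\frac{\beta^\varepsilon_m(x)}{\mu_{m+1}\beta^\varepsilon_{m+1}}=\lambda(\psi\,\ell_m(x,\cdot))+\frac{\Delta_m\beta^\varepsilon_{m+1}(x)}{\mu_{m+1}\beta^\varepsilon_{m+1}} .$$
The last term has modulus at most $\delta\operatorname{rat}(\beta^\varepsilon_{m+1})\le s$. The second expression therefore lies in $[1-s,\kappa+s]$, which gives positivity, and Lemma C.1 gives the second assertion of (C.3). Under (3.1), the third assertion holds because $\operatorname{rat}(\beta^\varepsilon_m)\le\kappa$. Otherwise it follows from (C.2), since
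$$\delta\operatorname{rat}(\beta^\varepsilon_m)\le\frac{\delta(\kappa+s)}{1-s}\le\frac{\gamma(1+s)}{1-s}\le s.$$

*Forward measures.* Put $\pi_0:=\phi_0$ and $\nu_0:=0$. For $m\ge1$, put
$$\pi_m:=\frac{\phi^\varepsilon_{m-1}\mathbf L_{m-1}}{\phi^\varepsilon_{m-1}\mathbf L_{m-1}1},\qquad\nu_m:=\frac{\phi^\varepsilon_{m-1}\Delta_{m-1}}{\phi^\varepsilon_{m-1}\mathbf L_{m-1}1}.$$
Then $\phi^\varepsilon_m\propto\pi_m+\nu_m$ and $\|\nu_m\|\le\delta$. We claim that

$$\pi_m=\psi_m\phi_m\quad\text{for some }\psi_m>0\text{ with }\operatorname{rat}(\psi_m)\le r.\tag{C.4}$$

This holds with $\psi_0=1$. If it holds for $m$, we may take
$$\psi_{m+1}(x')\propto\frac{\phi_m(\psi_m\,\ell_m(\cdot,x'))+\nu_m(\ell_m(\cdot,x'))}{\phi_m(\ell_m(\cdot,x'))}.$$
Since $|\nu_m(\ell_m(\cdot,x'))|\le\kappa\delta\le s$, Lemma C.1 gives (C.4) for $m+1$.

*Pair marginals.* Fix $k<n$ and put $\tilde\beta:=\beta^\varepsilon_{k+1}/\mu_{k+1}\beta^\varepsilon_{k+1}$. Then $1\le\mathbf L_k\tilde\beta\le\kappa$ and $\delta\sup\tilde\beta\le s$. Consider the measures
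$$\begin{aligned}\Lambda_0&:=\phi^\varepsilon_k(dx)\,\mathbf L^\varepsilon_k(x,dx')\,\tilde\beta(x'),&\qquad\Lambda_1&:=\phi^\varepsilon_k(dx)\,\mathbf L_k(x,dx')\,\tilde\beta(x'),\\ \Lambda_2&:=\pi_k(dx)\,\mathbf L_k(x,dx')\,\tilde\beta(x'),&\Lambda_3&:=\phi_k(dx)\,\mathbf L_k(x,dx')\,\beta_{k+1}(x').\end{aligned}$$
The skew and true pair marginals are $\bar\Lambda_0$ and $\bar\Lambda_3$. We compare them in three steps.

- We have $\|\Lambda_0-\Lambda_1\|\le s$ and $\Lambda_11\ge1$. Lemma C.2(i) gives $d_{\rm TV}(\bar\Lambda_0,\bar\Lambda_1)\le s$.
- Replacing $\phi^\varepsilon_k$ by $\pi_k+\nu_k$ only rescales $\Lambda_1$, and the rescaled measure is within $\kappa\delta=\gamma$ of $\Lambda_2$ in norm. Since $\Lambda_21\ge1$, we get $d_{\rm TV}(\bar\Lambda_1,\bar\Lambda_2)\le\gamma$.
- By (C.3) and (C.4), $\Lambda_2=f\Lambda_3$ with $\operatorname{rat}(f)\le r^2$. Lemma C.2(ii) gives $d_{\rm TV}(\bar\Lambda_2,\bar\Lambda_3)\le(r-1)/(r+1)=\tau$.

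The triangle inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3.5

Put $g:=(\kappa-1)^{-1/2}$ and define $\eta$ by $\gamma/\kappa=g^3\eta$. Then $\gamma\sqrt\kappa/\eta=(\kappa/(\kappa-1))^{3/2}\to1$. By concavity, $\Psi(\gamma\sqrt\kappa)/\Psi(\eta)\to1$ uniformly in $\gamma$.

The function $W$ is nondecreasing in $\gamma$ and at most one, and $\Psi(\eta)\to1$ as $\eta\to\infty$. It is therefore enough to prove uniform convergence over $0<\eta\le\bar\eta$, for each fixed $\bar\eta$. On this range $\eta/\Psi(\eta)$ is bounded, so Theorem 3.4 gives the upper bound. It remains to show that, uniformly on the same range,

$$W(\kappa,\gamma)\ge\Psi(\eta)-o(1)\,\eta\qquad\text{as }g\to0.\tag{D.1}$$

*The models.* On $\{1,2,3\}$, let $\chi=\mu=(p_1,p_2,p_3)$, where
$$z:=1+g\eta/2,\qquad p_3:=g^2z,\qquad p_2:=g^5\eta,\qquad p_1:=1-p_2-p_3 .$$
These masses are positive for small $g$. For $\theta\in[0,\eta]$, consider the matrix
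$$\mathbf L^{(\theta)}:=\mathbf 1\mu+N_\theta,\qquad N_\theta:=\begin{pmatrix}0&g^3\theta&0\\p_1/g^2&0&0\\0&0&z\end{pmatrix}.$$
Its density with respect to $\mu$ equals $\kappa$ at $(2,1)$ and $(3,3)$, equals $1+(\kappa-1)\theta/\eta$ at $(1,2)$, and equals 1 elsewhere. Take $\mathbf L^{(0)}$ as the true kernel and $\mathbf L^{(\eta)}$ as the skew kernel. Then (H3–4) and (3.1) hold with $\sigma_-=1$, $\sigma_+=\kappa$ and $c\varepsilon=g^3\eta=\gamma/\kappa$. Let $\tilde h_m(x,x')$ be the indicator of $\{x=3\}$.

*The Perron root.* For $\lambda$ larger than the spectral radius of $N_\theta$,
$$\mu(\lambda I-N_\theta)^{-1}\mathbf 1=f(\lambda)+\frac{p_3}{\lambda-z},\qquad f(\lambda):=\frac{(1-p_3)\lambda+p_1g^3(\theta+\eta)}{\lambda^2-g\theta p_1}.$$
If this expression equals one, then $(\lambda I-N_\theta)^{-1}\mathbf 1$ and $\mu(\lambda I-N_\theta)^{-1}$ are positive right and left eigenvectors of $\mathbf L^{(\theta)}$ with eigenvalue $\lambda$. For small $g$ the spectral radius of $N_\theta$ is $z$. Writing $\lambda=z+gt$ with $t>0$, the equation becomes
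$$\frac{f(z+gt)-1}{g}+\frac zt=0 .$$
The left side extends smoothly to $g=0$, where it equals $\theta-\eta/2-t+1/t$. This function of $t$ has a unique positive zero and a strictly negative derivative. By the implicit function theorem and compactness, there is a positive solution $t(g,\eta,\theta)$ that is $C^1$ for $0\le\theta\le\eta\le\bar\eta$ and all sufficiently small $g\ge0$.

*The occupation frequency.* By the Perron–Frobenius theorem, the expectation of $h_n/n$ under the path measure of $\mathbf L^{(\theta)}$ converges, as $n\to\infty$, to the normalised product of the two eigenvectors at state 3. This limit is
$$\pi(g,\eta,\theta)=\frac{p_3(\lambda-z)^{-2}}{\mu(\lambda I-N_\theta)^{-2}\mathbf 1}=\frac{z}{z-t^2f'(\lambda)},$$
which is also $C^1$ up to $g=0$. At $g=0$ we have $f'(1)=-1$ and $t-1/t=\theta-\eta/2$, so
$$\pi(0,\eta,\theta)=\frac1{1+t^2}=\frac{1-\Psi(2\theta-\eta)}2 .$$
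Since $\partial_\theta\pi(g,\cdot,\cdot)\to\partial_\theta\pi(0,\cdot,\cdot)$ uniformly, integration over $\theta\in[0,\eta]$ gives
$$W(\kappa,\gamma)\ge\pi(g,\eta,0)-\pi(g,\eta,\eta)=\Psi(\eta)+o(1)\,\eta .$$
This proves (D.1) and the theorem. ∎
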